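# Exact solution of the minimax regret assignment problem with random interval costs in polynomial time with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust linear sum assignment problem asks for an assignment with the smallest maximal regret when the costs are intervals. It is strongly NP-hard. We study it on complete bipartite graphs whose intervals are drawn independently from a fixed distribution with bounded support. The two endpoints are assumed to have a joint density that is bounded for small lower costs and bounded away from zero for small upper costs. This covers the generator used in the experiments of Kasperski and Zieliński. We construct a deterministic algorithm that returns an optimal robust assignment on every input and performs $n^{3+o(1)}$ arithmetic operations with probability tending to one. We also show that, in this model, the rank of the optimal robust assignment in the ordering by upper costs is bounded in probability.

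**Keywords:** Robust optimization; Assignment problem; Interval data; Minimax regret; Average-case analysis

## 1 Introduction

In the linear sum assignment problem, $n$ rows must be paired with $n$ columns at the least total cost. If each cost is only known to lie in an interval, one can look for the assignment whose largest possible excess over the optimum is smallest. Kasperski and Zieliński [11] called this the *robust linear sum assignment problem* (*RLSA*) and proved it NP-hard. They gave a mixed integer model, solved random instances with up to 200 rows, and named the design of efficient algorithms as the next task.

Later work has shown how hard the worst case is. The problem is strongly NP-hard [1]. The midpoint scenario gives a 2-approximation [12], and under the Unique Games Conjecture every constant ratio below $4/3$ is NP-hard to achieve [13]. Exact methods, such as those of Pereira and Averbakh [16], have been evaluated by experiment. We know of no earlier polynomial bound for solving *RLSA* exactly on a natural random model.

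In this paper we prove such a bound for the random instances of [11], with real-valued costs. More generally, it holds for independent intervals whose density satisfies Assumption R of Section 2. Our algorithm is always correct, and it runs in time $n^{3+o(1)}$ with probability tending to one. Under the same assumption, a simple heuristic is also exact with probability tending to one: list the $q(n)$ cheapest assignments under the upper costs, where $q(n)\to\infty$ arbitrarily slowly, and return the one with the least regret. Ranking by upper costs was proposed for the robust shortest path problem by Montemanni and Gambardella [14].

The difficulty can be described informally. Passing from the cheapest assignment under the upper costs to the next one costs about $1/n$ and changes about $\sqrt n$ edges (compare the predictions in [9]). A fraction of about $1/\sqrt n$ of these edges matter to the worst case alternative, and each is worth about $1/n$. The loss and the gain thus have the same order, so a perturbation argument does not suffice. We cover all assignments that lose at most $t/n$ by a few sets of edges, and show that each whole set gains at most $t/(2n)$. The algorithm can verify this and then halve $t$.

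The closest probabilistic work concerns the random asymmetric travelling salesman problem [3, 7, 8]. Our bound on dual solutions adapts the method of Frieze and Sorkin [8]. Conditioning on an optimal basis goes back to Dyer, Frieze and McDiarmid [6]. The tree of tight edges that we use appears in [4] and [7], and a related description of the optimal dual is used in [15]. The threshold argument for a single edge is the one in [2], and the term *container* is borrowed from [17].

Section 2 defines the problem and the random model. Section 3 presents the algorithm and proves it correct. Section 4 analyses it on random instances.

## 2 Problem formulation

Let $E$ be the edge set of the complete bipartite graph with $n$ rows and $n$ columns. Each edge $e$ has an interval $[\underline c_e,\overline c_e]$ with $\underline c_e\ge0$. A *scenario* $S$ picks one cost from each interval. We write $F(A,S)$ for the cost of an assignment $A$ under $S$, and $F^*(S)$ for the least such cost. For $Y\subseteq E$, let $S^Y$ be the scenario with upper costs on $Y$ and lower costs elsewhere. By [11, Proposition 4], the *maximal regret* of $A$ is

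$$Z(A)=\max_S\{F(A,S)-F^*(S)\}=\overline c(A)-F^*(S^A).\tag{1}$$

An *optimal robust assignment* minimizes $Z$. Running times count arithmetic operations and comparisons on real numbers.

Let $A_0$ minimize $\overline c(A)$. The *gap* of $A$ is $g(A)=n(\overline c(A)-\overline c(A_0))$. We call $A$ a *contender* if $Z(A)\le Z(A_0)$. Every optimal robust assignment is a contender.

**Assumption R.** The pairs $(\underline c_e,\overline c_e)$ are independent and have a common density $\psi$ that does not depend on $n$. For some $D\ge1$, the density is supported on $\{0\le x\le y\le D\}$, and on this set

$$\psi(x,y)\le D\ \text{ if }x\le 1/D,\qquad \psi(x,y)\ge 1/D\ \text{ if }y\le1/D .$$

In [11], $\underline c_e$ and $\overline c_e-\underline c_e$ are independent and uniform on a fixed interval $[0,C]$, so Assumption R holds. It also holds when $\underline c_e$ is uniform on $[0,C]$ and $\overline c_e$ is uniform on $[\underline c_e,C]$. We use the following consequences, valid for $x,y\le1/(2D)$.

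- (R1) The density of $\overline c_e$ at $y$ lies between $y/D$ and $Dy$.
- (R2) Given $\overline c_e=y$, the density of $n\underline c_e$ is at most $D^2p_e$, where $p_e=1/(n\overline c_e)$.
- (R3) $\Pr(\underline c_e\le x,\overline c_e\le y)\le Dxy$ and $\Pr(\underline c_e\le x)\le D^2x$. Also, $\Pr(\underline c_e\le x,\overline c_e>1/(2D))\ge x/(2D^2)$.

For a set $X$ of edges, let $p(X)=\sum_{e\in X}p_e$.

An *optimal dual* of a nonnegative cost matrix $W$ is a pair $(\alpha,\beta)$ with $\alpha_i+\beta_j\le W_{ij}$ for all $i,j$, and with equality on an optimal assignment. Fix an odd $m$ with $|m-n/2|\le1$. The dual is *normalized* if the $m$th largest $\beta_j$ is zero, which a shift always achieves. For $n\ge6$, at least $n/3$ of the $\beta_j$ are then nonnegative. So are at least $n/3$ of the $\alpha_i$, namely those of the rows assigned to columns with $\beta_j\le0$.

Fix an optimal assignment for $W$, and let $i(j)$ be the row assigned to column $j$. Then

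$$\alpha_i\le W_{ij}\ \text{ if }\beta_j\ge0,\qquad \alpha_i\le W_{ij}-W_{i(j)j}+\alpha_{i(j)}\ \text{ for all }j.\tag{2}$$

Suppose that some edges are declared *allowed*. Consider paths that start at row $i$, alternately take an allowed edge to a column $j$ and move to $i(j)$, and end at a column with $\beta_j\ge0$. Let $d_i$ be the least number of allowed edges on such a path, and put $R_d=\{i:d_i>d\}$. Every column joined to $R_{d+1}$ by an allowed edge is assigned to a row of $R_d$.

## 3 An exact algorithm

The algorithm maintains an upper bound on the gaps of the contenders. For $Y\subseteq E$ define

$$\operatorname{gain}(Y)=n\big(F^*(S^Y)-F^*(S^{A_0})\big).$$

**Proposition 1.** *If a contender $A$ is contained in $Y$, then $g(A)\le\operatorname{gain}(Y)$. Moreover, let $(\alpha,\beta)$ be an optimal dual of $nS^Y$, and let $\gamma_e=\alpha_i+\beta_j$ for $e=(i,j)$. Then*

$$\operatorname{gain}(Y)\le\sum_{e\in Y\setminus A_0}(\gamma_e-n\underline c_e)_+ .\tag{3}$$

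*Proof.* The first claim follows from (1) and $F^*(S^A)\le F^*(S^Y)$. Under $nS^{A_0}$, an edge outside $Y\setminus A_0$ costs at least $\gamma_e$, and an edge in $Y\setminus A_0$ costs at least $\gamma_e-(\gamma_e-n\underline c_e)_+$. Summing over an optimal assignment for $S^{A_0}$ gives (3). □

### 3.1 An initial bound

Put $\mu=\lceil\log_2n\rceil^3$ and $\Lambda=2\lceil\log_2n\rceil^4$. An edge is *marked* if $n\underline c_e<\Lambda$. Let $\nu(A)$ be the number of marked edges in $A\setminus A_0$. The number

$$t_*=\max_A\{2\Lambda\nu(A)-g(A)\}$$

is found by solving one classical assignment problem.

Let $N$ be the 0–1 matrix of the edges with $n\underline c_e\le\mu$, and let $\pi$ be its fraction of ones. The instance *passes the test* if $\pi n\ge100$, all row and column sums of $N$ are at least $0.6\pi n$, and $\|N-\pi\mathbf 1\mathbf 1^T\|\le\pi n/100$ in the spectral norm. The last condition is a positive semidefiniteness check, so the test takes $O(n^3)$ time.

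**Proposition 2.** *If the instance passes the test, then every contender has gap at most $t_*$. Under Assumption R the test is passed with probability tending to one.*

*Proof.* Let $A$ be a contender, and take a normalized optimal dual of $nS^A$. Allow the edges of $N$ that are not in $A$. Each row has at least $\pi n/2$ allowed edges. The number of allowed edges between sets $R$ and $R'$ differs from $\pi|R||R'|$ by at most $(\pi n/50)\sqrt{|R||R'|}$.

No allowed edge joins $R_1$ to the columns with $\beta_j\ge0$, so $|R_1|<n/4$. If the neighbourhood $R'$ of a row set $R$ has at most $n/4$ elements, then

$$\pi n|R|/2\le\pi n|R|/4+(\pi n/50)\sqrt{|R||R'|},$$

and hence $|R'|\ge2|R|$. Therefore $|R_{d+1}|\le|R_d|/2$, and $d_i\le\lceil\log_2n\rceil$ for all $i$. By (2), $\alpha_i\le\Lambda/2$. By symmetry, $\beta_j\le\Lambda/2$.

Proposition 1 with $Y=A$ now gives $g(A)\le\Lambda\nu(A)$. Thus $g(A)\le2\Lambda\nu(A)-g(A)\le t_*$.

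Under Assumption R the entries of $N$ are independent, with a common mean $\pi_0$ of order $\mu/n$. The Chernoff bound shows that all row and column sums are $(1+o(1))\pi_0n$ with probability tending to one. The matrix Bernstein inequality [18] gives $\|N-\pi_0\mathbf 1\mathbf 1^T\|=O(\sqrt{\pi_0n\log n})=o(\pi_0n)$ with probability tending to one. □

### 3.2 Improving the bound

Name each row after the column that $A_0$ assigns to it. An edge $(v,w)$ with $v\ne w$ then becomes an arc from $v$ to $w$, to which we give the length $\overline c_{vw}-\overline c_{vv}$. There are no negative cycles.

Let $\rho$ be the column assigned to the last row, and let $T$ be a tree of shortest paths into $\rho$. Set $\beta_v=-\operatorname{dist}(v,\rho)$ and $\alpha_v=\overline c_{vv}-\beta_v$. After normalization we call this optimal dual the *tree dual*. The reduced costs $r_{vw}=n(\overline c_{vw}-\alpha_v-\beta_w)$ are nonnegative and vanish on $A_0$ and on $T$. Also $g(A)=\sum_{e\in A}r_e$.

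Arcs outside $T$ are called *jumps*. The *span* of a set $J$ of jumps is the set of vertices on the tree paths from the heads of $J$ to $\rho$. We call $J$ *closed* if all its tails lie in its span.

An assignment $A$ is a permutation of the vertices, and each of its nontrivial cycles contains a jump. Hence the jumps of $A$ form a closed set, whose span contains the tails of all tree arcs of $A$. The jumps determine $A$, because the edges of $A_0$ and $T$ form a tree in the bipartite graph.

The *tolerance* of an edge is $\operatorname{tol}(e)=\min\{g(A):e\in A\}$. All tolerances are found in $O(n^3)$ time by shortest path computations. Let $J_t$ be the set of jumps with tolerance at most $t$.

Fix $t$ and an integer $k\ge1$. A jump is *cheap* if $r_e\le t/k$. For $I\subseteq J_t$ with $|I|\le k$, let $J$ consist of $I$ and all cheap jumps in $J_t$. The *$(t,k)$-container* of $I$ consists of $J$ and of the tree arcs that have tolerance at most $t$ and whose tails lie in the span of $J$.

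**Proposition 3.** *If $g(A)\le t$, then $A\subseteq A_0\cup X$ for some $(t,k)$-container $X$.*

*Proof.* All edges of $A$ have tolerance at most $t$. At most $k$ jumps of $A$ are not cheap. Take these as $I$. □

When $t$ is a power of two, put $\ell=\log_2t$ and $k(t)=\min\{t,\ell^{12}\}$.

**Algorithm 1** Exact algorithm for *RLSA*

**Require:** intervals $[\underline c_e,\overline c_e]$, $e\in E$
**Ensure:** an optimal robust assignment

```
Compute A0, the tree T, the reduced costs and the tolerances.
if the instance fails the test then
    t ← ∞
else
    t ← the least power of two that is at least max{2, t*}
    while t > 2 and gain(A0 ∪ X) ≤ t/2 for every (t,k(t))-container X do
        t ← t/2
    end while
end if
List all assignments with gap at most t and compute their regrets by (1).
return a listed assignment with the least regret
```

By Propositions 1–3, every contender has gap at most $t$ throughout the run. Hence Algorithm 1 is correct on every input. Each gain and each regret takes $O(n^3)$ time. The $q$ cheapest assignments can be listed in $O(qn^3)$ time [5].

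## 4 Random instances

We now prove the main result.

**Theorem 1.** *Suppose that Assumption R holds.*

1. *With probability tending to one as $n\to\infty$, Algorithm 1 finds an optimal robust assignment in time $O\big(n^3\exp((\log\log n)^{14})\big)=n^{3+o(1)}$.*
2. *For every $\eta>0$ there is $q=q(\psi,\eta)$ such that, for all large $n$, with probability at least $1-\eta$, every optimal robust assignment has gap at most $q$ and is among the $q$ cheapest assignments under the upper costs.*

**Corollary 1.** *Suppose that Assumption R holds and $q(n)\to\infty$. With probability tending to one, the $q(n)$ cheapest assignments under the upper costs include an optimal robust assignment. The best of them is found in $O(q(n)n^3)$ time.*

Fix $\eta>0$. From now on $n$ is large, and $C,\kappa$ denote positive constants that depend only on $\psi$ and $\eta$ and may change from line to line. The constant hidden in $O(\eta)$ is absolute.

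### 4.1 The size of the dual solutions

A dual is *$K$-tame* if $\sum_ie^{|\alpha_i|/K}+\sum_je^{|\beta_j|/K}\le Kn$. For fixed $K$ and large $n$, this implies $\alpha_i+\beta_j<\Lambda$ for all $i,j$.

**Proposition 4.** *Let $(\zeta_e,\xi_e)$, $e\in E$, be independent, identically distributed pairs with $0\le\zeta_e\le\xi_e$, where $\xi_e$ has no atoms. Suppose that, for a constant $D'$,*

$$\Pr(\xi_e>x)\le e^{-x/(D'n)}\quad(x\ge1),\qquad \Pr(\zeta_e\le x)\le D'(1+x^2)/n\quad(x\ge0).$$

*There is $K=K(D',\eta)$ such that, with probability at least $1-\eta$, all normalized optimal duals of all matrices $W$ with $\zeta\le W\le\xi$ are $K$-tame.*

*Proof.* In each row, allow the $q$ edges with the smallest $\xi_e$. The probability that some set of $s\le\lceil n/5\rceil$ rows has fewer than $4s$ neighbours is at most

$$\sum_{s\le\lceil n/5\rceil}\binom ns\binom n{4s}(4s/n)^{qs},$$

which is $o(1)$ for a large constant $q$. Outside this event, for every $W$ and every normalized optimal dual, $|R_1|<n/5$ and $|R_{d+1}|\le|R_d|/4$. Hence $\sum_i2^{d_i}\le4n$.

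Consider simple paths $i=i_1,j_1,i_2,\dots,i_d,j_d$ whose edges $(i_s,j_s)$ are allowed. Let $\Xi_i$ be the positive part of the maximum, over such paths, of

$$\sum_{s=1}^d\xi_{i_sj_s}-\sum_{s=2}^d\zeta_{i_sj_{s-1}}-Ld,$$

where $L$ is a constant chosen below. This variable does not depend on $W$, and (2) gives $\alpha_i\le\Xi_i+Ld_i$.

The $q$th smallest of $n-1$ values $\xi_e$ has an exponential tail, uniformly in $n$, as one sees by splitting the values into $q$ groups. So for a small $\lambda>0$ this order statistic has a bounded exponential moment. Also $\mathbb Ee^{-\lambda\zeta_e}\le C/n$.

If $(i_s,j_s)$ is allowed, then it is among the $q$ smallest edges of its row after $(i_s,j_{s-1})$ is removed. Therefore, for $s\ge2$,

$$\mathbb E\Big[\mathbf 1\{(i_s,j_s)\text{ is allowed}\}\,e^{\lambda\xi_{i_sj_s}-\lambda\zeta_{i_sj_{s-1}}}\Big]\le C/n^2 .$$

The first row contributes at most $C/n$. The rows are independent, and there are at most $n^{2d-1}$ paths. Thus $\mathbb Ee^{\lambda\Xi_i}\le1+\sum_{d\ge1}(Ce^{-\lambda L})^d\le2$ for large $L$.

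By Markov's inequality, $\sum_ie^{\lambda\Xi_i}\le8n/\eta$ with probability at least $1-\eta/4$. For large $K$ we have $e^{\alpha_i/K}\le e^{\lambda\Xi_i}+2^{d_i}$, so $\sum_ie^{\alpha_i/K}\le(4+8/\eta)n$. The same argument applies to $\beta$. Finally, $-\beta_j\le\alpha_{i(j)}$ and $-\alpha_{i(j)}\le\beta_j$, which bounds the negative parts. □

We apply Proposition 4 twice, with a common $K$, and simply write *tame*.

*The upper costs.* Put $u_e=\sqrt n\,\overline c_e$ if $\overline c_e\le1/(2D)$. Extend this to larger values of $\overline c_e$ by a monotone change of variable, chosen so that

$$\Pr(u_e>x)=\exp\Big(-\frac1n\int_0^xh\Big),\qquad \kappa x_+\le h(x)\le Cx_+\quad\text{for all }x.\tag{4}$$

This is possible by (R1). Let $\mathcal T$ be the event that all normalized optimal duals of $u$ are tame. Taking $\zeta=\xi=u$ gives $\Pr(\mathcal T)\ge1-\eta$.

On $\mathcal T$, the modified edges have reduced costs at least $\kappa n$ for both $u/\sqrt n$ and $\overline c$. These two matrices then have the same $A_0$, the same tree, the same tree dual, and the same assignments of gap at most $2n^{0.51}$. In Sections 4.2 and 4.3 we may therefore work with $u$. There $(\alpha,\beta)$ denotes the tree dual of $u$, and $r_e=\sqrt n(u_e-\alpha_v-\beta_w)$ for $e=(v,w)$.

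*The worst case scenarios.* Call an edge *short* if $\overline c_e\le\tau=n^{-0.49}$, and *long* otherwise. Take $\zeta_e=n\underline c_e$. Take $\xi_e=n\overline c_e$ on short edges and $\xi_e=n\underline c_e$ on long edges. The hypotheses follow from (R3) and the bounded support. We obtain an event $\mathcal T'$ of probability at least $1-\eta$ on which, for every set $Y$ of short edges, all normalized optimal duals of $nS^Y$ are tame.

### 4.2 The tree of tight edges

Regard $T$ as an undirected tree on the columns. Each of its edges comes from one of the first $n-1$ rows, and we give the edge the *value* $\alpha_i$ of that row. Let $\mathcal F$ be generated by $T$ with its row labels and by $\alpha,\beta,\rho$. Put

$$G(a)=\prod_j\Pr(u_e>a+\beta_j),$$

where $\beta$ is treated as fixed.

**Proposition 5.** *Given $\beta$, the tree with its values has density proportional to*

$$\prod_{\{v,w\}\in T}h(a_{vw}+\beta_v)\,h(a_{vw}+\beta_w)\,G(a_{vw}),$$

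*where $a_{vw}$ is the value of $\{v,w\}$. Also $\Pr(\alpha_\rho>a\mid\beta)=G(a)$. Given $\mathcal F$, the costs of the jumps are independent, and $u_{vw}$ has its original law conditioned on $u_{vw}>\alpha_v+\beta_w$.*

*Proof.* Consider any spanning tree on the columns whose edges are labelled by the first $n-1$ rows. Suppose that some potentials are feasible for these rows and tight at both ends of each labelled edge.

For a column $j$, assign each row to the end of its edge that is farther from $j$. This is an optimal assignment of these rows to the columns other than $j$, and its cost is a constant minus $\beta_j$. These optimal assignments are almost surely unique. So the first $n-1$ rows determine the labelled tree, and they determine the potentials up to a shift.

For a fixed labelled tree, the linear map from the potentials, with $\beta_1=0$, to the $2n-2$ tight costs has determinant $\pm1$. Every other cost in these rows only has to exceed $\alpha_i+\beta_j$. By (4), integrating out those costs gives the stated product and the stated conditional law. The last row is independent of the others. Its potential is $\min_j(u_{nj}-\beta_j)$, and the minimum is attained at $\rho$. This gives the remaining claims. □

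In the rest of this subsection we condition on a vector $\beta$ with $\sum_je^{|\beta_j|/K}\le Kn$. Put $b_j=(1+|\beta_j|)^2$, so that $\sum_jb_j\le Cn$. Let $U$ consist of the $m$ columns with the largest $\beta_j$. These potentials are nonnegative. From (4) we get

$$G(2)\ge\kappa,\qquad G(a')\le G(a)e^{-\kappa(a'-a)}\quad(1\le a\le a').\tag{5}$$

Removing an edge $\{v,w\}$ from $T$ leaves two *branches*, rooted at $v$ and at $w$. A branch includes the values of its edges. It is *light* if it contains fewer than $m/2$ vertices of $U$. Exactly one of the two branches is light.

Direct each edge away from its light branch. No vertex has two outgoing edges, so all directed paths lead to one vertex $o$. The words *parent*, *ancestor* and *descendant* refer to this orientation, which need not be the orientation towards $\rho$.

**Proposition 6.** *Condition further on a given light branch $B$ with root $v$ being a branch of $T$, and on the other branch $T'$ without its root being specified. Let $w$ be the parent of $v$, and let $a$ be the value of $\{v,w\}$. Then*

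1. *$\Pr(w=j)\ge\kappa/n$ for $j\in U\setminus B$;*
2. *$\Pr(w=j)\le Cb_j/n$ for all $j$;*
3. *$\Pr(a>x)\le Ce^{-\kappa x}$ for $x\ge2|\beta_v|+4$.*

*Proof.* By Proposition 5, the pair $(w,a)$ has density proportional to $h(a+\beta_v)h(a+\beta_w)G(a)$ for $w\notin B$. Put

$$\Theta=\int_1^\infty a\,h(a+\beta_v)G(a)\,da.$$

For a fixed $w$, the integral of the density over $a\ge1$ is at most $Cb_w\Theta$, and it is at least $\kappa\Theta$ if $w\in U$. The integral over $a<1$ vanishes if $\beta_v\le-1$. Otherwise it is at most $C(1+\beta_v)b_w$, while (5) gives $\Theta\ge\kappa(1+\beta_v)$. Since $|U\setminus B|\ge n/6$, the normalizing constant lies between $\kappa n\Theta$ and $Cn\Theta$. Claims 1 and 2 follow.

Put $x_0=|\beta_v|+2$. Integration over $[x_0-1,x_0]$ gives $\Theta\ge\kappa G(x_0)$. For $x\ge2x_0$, therefore,

$$\Pr(a>x)\le C\int_x^\infty a^2\,\frac{G(a)}{G(x_0)}\,da\le Ce^{-\kappa x},$$

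where the last step uses (5). □

Give each vertex $v$ the *weight* $y_v=1+(\alpha_v)_+$.

**Proposition 7.** *For every integer $1\le H\le\sqrt n$ there is an $\mathcal F$-measurable variable $M_H$, with $\mathbb E[M_H\mid\beta]\le Cn/H$, that has the following property. For any $j\ge1$ vertices, the union of their tree paths to $\rho$ has weight at most $CjH+M_H$.*

*Proof.* The proof has three steps.

*Step 1: few vertices have deep branches.* Let $V_s$ be the set of vertices $v\ne o$ whose light branch contains a vertex at distance at least $s$ from $v$. Put

$$n_s=\mathbb E|V_s|,\qquad \delta_s=n_s-n_{s+1},\qquad P=|V_{s+1}\cap U|,\qquad q=\mathbb EP.$$

Call $v\in V_s$ *crowded* if another vertex of $V_s$ has the same parent. Every vertex of $V_{s+1}$ has a child in $V_s$. So there are at most $2(|V_s|-|V_{s+1}|)$ crowded vertices.

Let $v\in V_s$, and let $T'$ be the tree left after removing its light branch. Call $w\in U\cap T'$ a *target* for $v$ if some component of $T'-w$ has fewer than $m/2$ vertices of $U$ and reaches distance $s+1$ from $w$. The targets depend only on $T'$. If the parent of $v$ is a target, then $v$ is crowded. By Proposition 6, $2\delta_s$ is at least $\kappa/n$ times the expected number of pairs formed by a vertex of $V_s$ and one of its targets.

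Take distinct $v,w\in V_{s+1}\cap U$. Then $w$ is a target for $v$ unless it is a descendant of $v$ or one of the first $s+1$ ancestors of $v$. Indeed, if $w$ is not an ancestor, its own light branch is intact in $T'$. If it is a more distant ancestor, the component containing the parent of $v$ will do. There are thus at least $P(P-1)/2-(s+1)P$ pairs. By Jensen's inequality,

$$2\delta_s\ge\frac{\kappa}{2n}\,q(q-2s-3).\tag{6}$$

By Proposition 6 again, the expected number of vertices of $V_s$ whose parent lies in $U$ is at least $\kappa n_s/6$. Those that are not crowded have distinct parents in $(V_{s+1}\cap U)\cup\{o\}$. Hence

$$\kappa n_s/6\le q+1+2\delta_s .\tag{7}$$

Suppose that $n_s\ge72(s+1)/\kappa$. By (7), either $\delta_s\ge\kappa n_s/48$, or $q\ge\kappa n_s/12\ge2(2s+3)$. In the second case we apply (6). In both cases $\delta_s\ge n_s^2/(Cn)$, and so $1/n_{s+1}\ge1/n_s+1/(Cn)$. As $n_s$ is nonincreasing, we conclude that

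$$\mathbb E|V_H|\le C(H+n/H)\le Cn/H.\tag{8}$$

*Step 2: weights along a path.* Give an edge of value $a$ the weight $1+a_+$. Let $x=x_0,x_1,\dots$ be the directed path from $x$ to $o$, and let $a_s$ be the value of $\{x_{s-1},x_s\}$. Put

$$\sigma_s=(a_s-2|\beta_{x_{s-1}}|-4)_++2|\beta_{x_s}|.$$

The light branch rooted at $x_{s-1}$ determines $\sigma_1,\dots,\sigma_{s-1}$. Given this branch, Proposition 6 and the Cauchy–Schwarz inequality give $\mathbb Ee^{\lambda\sigma_s}\le C$ for a small constant $\lambda>0$. For a large constant $L$, the process $\exp(\lambda\sum_{s\le d}(\sigma_s-L))$, stopped at $o$, is therefore a supermartingale. So $\max_d\sum_{s\le d}(\sigma_s-L)$ has an exponential tail. Consequently

$$Y_x=\max_{d\ge0}\sum_{s\le d}\big(1+(a_s)_+-L-5\big)$$

satisfies $\mathbb EY_x^2\le Cb_x$.

*Step 3: the union of the paths.* Its vertex weight equals $y_\rho$ plus the edge weight of the subtree spanned by $\rho$ and the $j$ given vertices. Each edge of that subtree lies on the directed path from one of these vertices, or from $\rho$, to $o$.

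The union of these directed paths splits into at most $j+1$ edge-disjoint initial segments with distinct starting vertices. After the first $H$ edges of a segment, every edge leaves a vertex of $V_H$. So the segments have at most $(j+1)H+|V_H|$ edges in total. Their weight is at most $L+5$ times this number, plus the sum of $Y_x$ over the starting vertices.

Since $Y_x\le H+Y_x^2/H$, we can take

$$M_H=y_\rho+(L+5)|V_H|+\frac1H\sum_xY_x^2 .$$

The bound on its mean follows from (8), Step 2, Proposition 5 and (5). □

### 4.3 The size of the containers

**Proposition 8.** *For $1\le t\le2n^{0.51}$ and $0<\varepsilon\le1$, let $E_{t,\varepsilon}$ be the set of edges $e\notin A_0$ with $\operatorname{tol}(e)\le t$ and $u_e\le\varepsilon$. Then $\mathbb E[\mathbf 1_{\mathcal T}\,p(E_{t,\varepsilon})]\le C\varepsilon t$.*

*Proof.* Fix $e=(i,j)$. Construct the normalized column potentials $\beta'$ from the rows other than $i$, as in Proposition 5. They extend to an optimal dual of $u$, so on $\mathcal T$ they satisfy $\sum_we^{|\beta'_w|/K}\le Kn$. Condition on the other rows, and assume this inequality.

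The cheapest assignment through $(i,w)$ costs $u_{iw}-\beta'_w$ plus a constant. Hence, for $e\notin A_0$,

$$\operatorname{tol}(e)=\sqrt n(u_e-\theta),\qquad \theta=\beta'_j+\min_{w\ne j}(u_{iw}-\beta'_w).$$

The variable $\theta$ is independent of $u_e$. By (4), the density of the minimum at $a$ is at most $C(1+a_+)e^{-\kappa a_+^2}\le C$. Since $p_e=1/(\sqrt n\,u_e)$, the edge contributes at most

$$\int_0^\varepsilon\frac1{\sqrt n\,u}\cdot\frac{Cu}n\cdot\frac{Ct}{\sqrt n}\,du\le\frac{C\varepsilon t}{n^2}.$$

Summing over the $n^2$ edges completes the proof. □

**Proposition 9.** *For each $t=2^\ell$ in a given subset of $[2,2n^{0.51}]$, fix an integer $k$ with $t^2/n\le k\le t$. Outside an event of probability $O(\eta)$, the following bounds hold for all these $t$:*

$$|J_t|\le C\ell^2t^2\quad\text{if }t\le n^{0.4},\qquad p(X)\le C\ell^2\,t\,k^{-1/4}\quad\text{for every }(t,k)\text{-container }X.$$

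*Proof.* All expectations are restricted to the $\mathcal F$-measurable event that the tree dual is tame. By Proposition 5 and (4), for $s\le\sqrt n$,

$$\Pr(r_{vw}\le s\mid\mathcal F)\le Cs\,y_vb_w\,n^{-3/2}.\tag{9}$$

Suppose first that $t\le\kappa_0\sqrt n$, where $\kappa_0$ is a small constant. A union of closed sets is closed, so there is a largest closed set $\bar J_t$ of jumps with $r_e\le t$. It contains $J_t$.

Put $H=\lfloor\kappa_0\sqrt n/t\rfloor$. To choose a closed set of $j$ jumps, first choose the heads and then choose the tails in their span. By (9) and Proposition 7, the conditional expected number of such sets with all $r_e\le t$ is at most

$$\frac1{j!}\Big(\frac{Ct}{\sqrt n}\,(CjH+M_H)\Big)^j .$$

For $j\ge M_H/H$ and $\kappa_0$ small enough, this is at most $2^{-j}$. Hence $\mathbb E[|\bar J_t|\mid\mathcal F]\le M_H/H+2$, and so $\mathbb E|\bar J_t|\le Ct^2$.

Given $\mathcal F$, the set $\bar J_t$ depends only on which jumps have $r_e\le t$. On $[0,1]$, the conditional density of $r_{vw}/\sqrt n$ at $z$ is within constant factors of $(\alpha_v+\beta_w+z)_+/n$, which is nondecreasing in $z$. A jump conditioned on $r_e\le t$ is thus cheap with probability at most $C/k$. So the expected number of cheap jumps in $J_t$ is at most $Ct^2/k$.

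The last bound also holds for $t>\kappa_0\sqrt n$. Indeed, $t/k\le\sqrt n$, and by (9) the expected number of all cheap jumps is at most $C\sqrt n\,t/k\le Ct^2/k$.

Now put $H'=\lfloor\sqrt{nk}/t\rfloor\in[1,\sqrt n]$ and $\varepsilon=k^{-1/4}$. At level $t$, apply Markov's inequality with failure probability $\eta/\ell^2$ to each of the following:

- $|J_t|$, if $t\le n^{0.4}$;
- the number of cheap jumps in $J_t$;
- $M_{H'}$;
- $p(E_{t,\varepsilon})$.

The total failure probability, including that of $\mathcal T$, is $O(\eta)$.

Outside this event, a container $X$ has $j\le k+C\ell^2t^2/k\le C\ell^2t^2/k$ jumps. Weights are at least one, so Proposition 7 gives

$$|X|\le CjH'+M_{H'}\le C\ell^2t\sqrt{n/k}.$$

Therefore $p(X)\le p(E_{t,\varepsilon})+|X|/(\varepsilon\sqrt n)\le C\ell^2tk^{-1/4}$. □

### 4.4 The gain of the containers

Let $t_1$ be the least power of two that is at least $\Lambda^{64}$.

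**Proposition 10.** *Outside an event of probability $O(\eta)$, we have $t_*\le t_1$.*

*Proof.* Assume $\mathcal T$, and consider first an assignment with $g(A)>n^{0.51}$. An edge with $\overline c_e>2\Lambda/\sqrt n$ has $r_e\ge4\Lambda$, so such edges contribute at most $g(A)/2$ to $2\Lambda\nu(A)$. By (R3) and Markov's inequality, with probability tending to one there are at most $\sqrt n\Lambda^3$ other marked edges in the whole graph. Then $2\Lambda\nu(A)<g(A)$.

For powers of two $t\in[t_1,2n^{0.51}]$, apply Proposition 9 with $k=\lceil t^{1/4}\rceil$. Condition on the upper costs. By (R2), the edges of a container $X$ are marked independently, and the expected number of marked edges is at most

$$D^2\Lambda\,p(X)\le C\Lambda\ell^2t^{15/16}\le t/(24\Lambda).$$

By the Chernoff bound, $X$ has more than $t/(4\Lambda)$ marked edges with probability at most $2^{-t/(4\Lambda)}$. There are at most $(n^2+1)^k$ containers. The union bound over all containers and all levels is therefore $o(1)$.

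By Proposition 3, $g(A)\le t$ then implies $2\Lambda\nu(A)\le t/2$ at each of these levels. So $2\Lambda\nu(A)-g(A)$ is negative if $g(A)>t_1$, and is at most $t_1/2$ otherwise. □

The next proposition cannot afford to lose a factor of $\Lambda$ on each edge. We show that the duals of a worst case scenario take typical values on the edges of a container.

**Proposition 11.** *There is a power of two $t_2=t_2(\psi,\eta)$ with the following property. Outside an event of probability $O(\eta)$, every $(t,k(t))$-container $X$ with $t$ a power of two and $t_2\le t\le t_1$ satisfies $\operatorname{gain}(A_0\cup X)\le t/2$.*

*Proof.* Let $\mathcal G$ be generated by the set of short edges and their upper costs. Given $\mathcal G$, the lower costs are independent, and those of the long edges are identically distributed.

Suppose that the tree dual of $\sqrt n\,\overline c$ is tame. Then every long edge has reduced cost above $n^{0.51}/2$, and changing the long edges does not change this dual. So this event belongs to $\mathcal G$. On it, $A_0$ and all containers of level at most $t_1$ consist of short edges and are determined by $\mathcal G$.

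*Step 1: exceptional events.* Outside an event of probability $O(\eta)$, the events $\mathcal T$ and $\mathcal T'$ hold, together with the following statements.

(a) The bounds of Proposition 9 hold with $k=k(t)$ for all powers of two $t\le t_1$.

(b) Every edge $e\notin A_0$ with $\operatorname{tol}(e)\le t_1$ has $p_e\le n^{-0.2}$.

(c) There are at most $Dn^{1.02}$ short edges, and at most $n/2$ of them are marked.

(d) Let $E'$ be the set of short edges $e\notin A_0$ with $\operatorname{tol}(e)\le t_1$ that share a row or a column with another short marked edge. Then $p(E')\le n^{-0.4}$.

Statement (b) follows from Proposition 8 with $\varepsilon=n^{-0.3}$ and Markov's inequality. Statement (c) follows from (R1), (R3) and the Chernoff bound.

For (d), condition on all intervals except that of $e$. The conditions $e\notin A_0$ and $\operatorname{tol}(e)\le t_1$ confine $\overline c_e$ to an interval of length $t_1/n$. By (R1), the integral of $p_e$ over the short part of this interval is at most $Dt_1/n^2$. By (R3), the row or column of $e$ contains another short marked edge with probability at most $2D\tau\Lambda$. Hence $\mathbb Ep(E')\le2D^2t_1\tau\Lambda=o(n^{-0.4})$.

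Now fix an outcome of $\mathcal G$ for which the tree dual is tame and (a), (b) and the first part of (c) hold. There are $n^{o(1)}$ containers of level at most $t_1$. Let $X$ be one of them, of level $t$. Each row or column contains at most $2|J_t|+1$ edges of $X$. So the sum of $p_e$ over the edges of $X$ in one row or column is at most $n^{-0.19}$.

Let $Q$ be the entrywise minimum of $nS^{A_0\cup X}$ and $\Lambda$. This matrix does not depend on the lower costs on $X$. Its optimal duals with $\sum_j\beta_j=0$ form a bounded polytope. Let $(\alpha',\beta')$ be the centroid of this polytope, shifted so that it is normalized. This choice commutes with permutations of the rows and of the columns. Put $\gamma_e=\alpha'_i+\beta'_j$ for $e=(i,j)$.

On $\mathcal T'$, an optimal dual of $nS^{A_0\cup X}$ has all sums below $\Lambda$, so the truncation does not change the optimal value. Thus $(\alpha',\beta')$ is an optimal dual of $nS^{A_0\cup X}$, and it is tame.

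*Step 2: the duals are typical on $X$.* Put $\lambda=1/(200K)$, and consider the event

$$\mathcal E_X=\Big\{\sum_{e\in X}p_ee^{\lambda\gamma_e}\le4Kp(X)+2\Big\}.$$

We show that it holds for all containers, outside the events of Step 1 and a further event of probability $o(1)$. Since $e^{\lambda\gamma_e}\le(e^{2\lambda\alpha'_i}+e^{2\lambda\beta'_j})/2$, it suffices to bound a sum over the rows and the analogous sum over the columns. We treat the rows.

Let $P_i$ be the sum of $p_e$ over the edges of $X$ in row $i$, and put $z_i=e^{2\lambda\alpha'_i}$. If the dual is tame, then $z_i\le(Kn)^{0.01}$ and $\sum_iz_i\le Kn$.

Call a row *special* if it contains a short edge $e$ with $Q_e<\Lambda$. Such an edge is marked, and by (b) it is not in $X$. By (d), the special rows contribute at most $(Kn)^{0.01}n^{-0.4}\le1$ to $\sum_iP_iz_i$.

Condition further on the lower costs of the short edges outside $X$. This determines the special rows. By (c), we may assume that there are at most $n/2$ of them.

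Define a random matrix $Q'$ like $Q$, except that in the non-special rows *every* entry is drawn independently from the law of a long entry of $Q$. Then $Q$ is distributed as $Q'$ conditioned on all short positions in those rows being equal to $\Lambda$. By (R3) and (c), this conditioning event has probability at least

$$(1-C\Lambda/n)^{Dn^{1.02}}\ge\exp(-n^{0.03}).$$

The non-special rows of $Q'$ are exchangeable. Compute the $z_i$ from $Q'$, and condition on the dual being tame and on the multiset of the $z_i$ in those rows. These numbers are then arranged uniformly at random, and their average is at most $2K$.

The coordinates of a uniformly permuted vector are negatively associated [10]. In particular, the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of the expectations. Take $\theta=n^{0.17}$, so that $\theta P_iz_i\le1$. Summing over the non-special rows, we get

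$$\mathbb E\exp\Big(\theta\sum_iP_iz_i\Big)\le\prod_i(1+4K\theta P_i)\le e^{4K\theta p(X)}.$$

So for $Q'$, the probability that the dual is tame and this sum exceeds $4Kp(X)+1$ is at most $e^{-\theta}$. For $Q$ it is at most $\exp(n^{0.03}-n^{0.17})$. A union bound over the $n^{o(1)}$ containers completes this step.

*Step 3: revealing the lower costs on $X$.* Condition on $\mathcal G$ and on all lower costs outside $X$. This determines $\gamma$ and $\mathcal E_X$. By (R2), for $e\in X$,

$$\mathbb E\,e^{\lambda(\gamma_e-n\underline c_e)_+}\le1+D^2p_ee^{\lambda\gamma_e}/\lambda .$$

Hence

$$\Pr\Big(\mathcal E_X\text{ and }\sum_{e\in X}(\gamma_e-n\underline c_e)_+>t/2\ \Big|\ \mathcal G\Big)\le\exp\big(-\lambda t/2+C(p(X)+1)\big).$$

For large $t$ we have $k(t)=\ell^{12}$, and (a) gives $p(X)\le Ct/\ell$. If $t_2$ is large enough, the bound above is thus at most $e^{-\lambda t/4}$ for $t\ge t_2$. By (a), there are at most $(1+C\ell^2t^2)^{\ell^{12}}$ containers of level $t$. Increase $t_2$ until

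$$\sum_{t=2^\ell\ge t_2}(1+C\ell^2t^2)^{\ell^{12}}e^{-\lambda t/4}\le\eta .$$

The proposition now follows from (3). □

### 4.5 Proof of Theorem 1

Outside an event of probability $O(\eta)$, the instance passes the test, the conclusions of Propositions 10 and 11 hold, and so does Proposition 9 with $k=k(t)$ for $t\le t_1$. The loop in Algorithm 1 then starts with $t\le t_1$ and ends with $t\le t_2$. In particular, every contender has gap at most $t_2$.

An assignment of gap at most $t_2$ is determined by its jumps, which form a subset of $J_{t_2}$. There are therefore at most $2^{|J_{t_2}|}\le C$ such assignments. After rescaling $\eta$, this proves part 2.

Since $\log t_1=O(\log\log n)$, the loop examines at most

$$\sum_{t=2^\ell\le t_1}(1+C\ell^2t^2)^{\ell^{12}}\le\exp\big((\log\log n)^{14}\big)$$

containers when $n$ is large. Each takes $O(n^3)$ time. The remaining steps take $O(Cn^3)$ time, which is within the stated bound for large $n$. That bound does not depend on $\eta$, and $\eta$ is arbitrary. This proves part 1. □

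Corollary 1 follows from part 2 and the ranking algorithm of [5].

## 5 Conclusions

We have shown that the robust linear sum assignment problem, although strongly NP-hard, is solved exactly in time $n^{3+o(1)}$ with probability tending to one under Assumption R. This includes the real-valued random instances of [11]. In this model, for any prescribed confidence, a list of bounded length of the cheapest assignments under the upper costs contains the optimal robust assignment.

The results are asymptotic. The constants in the analysis of Algorithm 1 are far too large to predict running times at practical sizes, and we have not bounded its expected running time. Assumption R also excludes integer costs and intervals whose width is a fixed fraction of the lower cost. Whether random instances of the latter kind can be solved exactly in polynomial time is a natural subject for further research.
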